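# Sharp Thresholds for Variance and R² Sortability on Large Random Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulated linear causal models, sorting the variables by variance, or by their coefficient of determination R², nearly recovers the causal order. When this happens has been understood theoretically only for chains and very small graphs. We give necessary and sufficient conditions on Erdős–Rényi DAGs with $d$ nodes and any mean degree $\Delta\ge1$.

For a fixed weight distribution, both rules reverse only $O(d)$ edges in expectation, and this order is tight. Sortability tends to one exactly when $\Delta\to\infty$, however small the weights are. With Gaussian noise, a single observation already achieves the $O(d)$ bound.

If all weights are shrunk by a factor $\lambda$, edge-wise R²-sortability tends to one exactly when $\lambda\gg\Delta^{-1/2}$ for unequal noise variances, and exactly when $\lambda\gg\Delta^{-3/4}$ for equal ones. We compute the limits in both critical windows and extend the first sufficient condition to scale-free graphs. Finally, we show that internal standardization removes R²-sortability under equal noise variances, but can leave it arbitrarily close to one otherwise.

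## 1 Introduction

Real datasets with known causal graphs are scarce, so causal discovery methods are usually compared on simulations. The standard recipe draws a random directed acyclic graph (DAG), puts independent random weights on its edges, and samples from the resulting linear model (Zheng et al., 2018). Reisach et al. (2021) found that variances in such data tend to increase along the causal order. The effect is strong enough that sorting by variance competes with dedicated algorithms. Reisach et al. (2023) found a similar pattern in the R² coefficients, which are unchanged when the data are standardized.

The available explanation concerns chains. If the weights satisfy $\mathbb E\log|w|>0$, the variance diverges along a long chain. This says little about a random graph, where a variable has many parents, paths can cancel, and R² also depends on the children. Reisach et al. (2023) left open the characterization of the conditions under which sortability becomes extreme.

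We answer this question for Erdős–Rényi (ER) graphs. There are three main findings.

First, large weights are not needed. For every fixed weight law in our class, the fraction of reversed edges is $O(1/\Delta)$, and the sign of $\mathbb E\log|w|$ plays no role.

Second, shrinking the weights helps only below explicit thresholds (Table 1). The natural scaling $\lambda=\Delta^{-1/2}$ keeps typical variances bounded. Under equal noise variances it still leaves both sortabilities tending to one.

Third, the effect is not special to homogeneous degrees. It holds on scale-free graphs wherever the hubs are placed in the causal order.

**Table 1: Summary of results.** Conditions for edge-wise sortability to tend to one. The weights are $\lambda w$ with $\lambda\le1$.

| Model | Variance | R² | Status |
|---|---|---|---|
| ER, fixed weight law | $\Delta\to\infty$ | $\Delta\to\infty$ | necessary and sufficient |
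| ER, unequal noise variances | $\lambda^2\Delta\to\infty$ | $\lambda^2\Delta\to\infty$ | necessary and sufficient |
| ER, equal noise variances | $\Delta\to\infty$ | $\lambda^2\Delta^{3/2}\to\infty$ | necessary and sufficient |
| Scale-free, exponent $\gamma>2$ | $\lambda^2\Delta\to\infty$ | $\lambda^2\Delta\to\infty$ | sufficient |

## 2 Related work

Varsortability was introduced by Reisach et al. (2021), and Kaiser and Sipos (2022) reported a related sensitivity to scale. The closest work to ours is Reisach et al. (2023). It introduces R²-sortability, proves the chain criterion above, and studies random graphs by simulation. Reisach et al. (2026) study sorting by the number of relatives of a node. They use the edge-wise definition that we adopt, and compare criteria numerically. To our knowledge, no rates or thresholds for variance or R² sortability on large random graphs were known.

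Several simulation schemes aim to avoid these patterns (Andrews and Kummerfeld, 2024; Herman et al., 2025; Ormaniec et al., 2025). Ormaniec et al. standardize each variable as it is generated, and observe empirically that this mostly removes R²-sortability. Theorem 8 proves their observation in one regime and shows where it fails.

Sorting by *conditional* variances is exact under suitable noise assumptions (Ghoshal and Honorio, 2018; Chen et al., 2019). Those results do not concern the scores studied here. For orders learned from random interventions, Chevalley et al. (2025a) prove that $O(d)$ edges of an ER graph are reversed. Chevalley et al. (2025b) turn such counts into bounds on the reversed fraction by controlling the number of edges, and we use the same normalization step.

Exponential growth in inverses of dense random triangular matrices was studied by Viswanath and Trefethen (1998). We need to compare two specified coordinates, uniformly in the sparsity and the weight scale. We do so by combining Esseen's (1966) inequality with a supermartingale.

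## 3 Definitions and Notations

**Graphs.** The nodes are $1,\dots,d$, listed in causal order. Each edge $k\to l$ with $k<l$ is present independently with probability
$$p_{kl}=\min(1,\,p\,\theta_k\theta_l),\qquad \theta_k\ge1 .$$
This is the model of Chung and Lu (2002) with an order imposed. The ER model is the case $\theta\equiv1$. Write $B_{kl}$ for the edge indicators, $E$ for the edge set, and $\Delta=pd$. We always assume $1/d\le p\le1$.

**Structural model.** For a scale $\lambda\in(0,1]$, let
$$X_l=\sum_{k<l}a_{kl}X_k+N_l,\qquad a_{kl}=\lambda B_{kl}w_{kl}.$$
The noises are independent and centered, with variances $s_l$. The usual simulation has $\lambda=1$. Both $p$ and $\lambda$ may depend on $d$.

**Assumption 1.** The $w_{kl}$ are independent copies of a symmetric variable $w$ that has a density, $\mathbb Ew^4<\infty$ and $\mathbb P(|w|<1)>0$. The $s_l$ are independent copies of $s\in[s_-,s_+]\subset(0,\infty)$. Graph, weights and noise variances are independent.

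This covers Gaussian weights and the customary uniform law on $\pm[0.5,2]$. The condition $\mathbb P(|w|<1)>0$ is used only to prove that some edges are reversed. Set
$$\mu=\mathbb Ew^2,\quad \nu=\mathbb Ew^4/\mu^2>1,\quad \bar s=\mathbb Es,\quad h=\mathbb E[1/s],\quad q=\lambda^2\mu p,\quad \kappa=qd=\lambda^2\mu\Delta .$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the laws of $w$ and $s$.

**Scores.** Let $\Sigma$ be the covariance of $X$ given the model parameters. Define
$$V_j=\Sigma_{jj},\qquad \Theta_j=(\Sigma^{-1})_{jj}=\frac1{s_j}+\sum_{l>j}\frac{a_{jl}^2}{s_l},\qquad U_j=V_j\Theta_j .$$
Regressing $X_j$ on all other variables gives $R_j^2=1-1/U_j$. Sorting by R² is therefore sorting by $U$.

**Sortability.** For a score $\tau\in\{V,U\}$, the number of reversed edges and the edge-wise sortability are
$$f_\tau=\sum_{(i,j)\in E}\Big(\mathbf 1\{\tau_j<\tau_i\}+\tfrac12\mathbf 1\{\tau_j=\tau_i\}\Big),\qquad S_\tau=1-\frac{f_\tau}{|E|},$$
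with $S_\tau=\frac12$ if $E$ is empty. The original *path-length* variant replaces $E$ by the triples $(i,j,\ell)$ for which some directed path from $i$ to $j$ has length $\ell$. The *ancestor* variant uses the ancestor–descendant pairs. We call a sortability **extreme** if it tends to one in probability as $d\to\infty$.

## 4 Theoretical Results

Assumption 1 holds throughout. The proofs are in Appendix C.

The covariance matrix is hard to follow directly, because overlapping paths can cancel. We instead follow one Gaussian sample $Y$ from the model. Given its earlier coordinates, each new coordinate is a sum of independent terms.

In the next two lemmas, $i<j$ and $t=\lambda^2p(j-i)$. The set $\mathcal P$ is either empty or a fixed directed path from $i$ to $j$, and $\mathbb P_{\mathcal P}$ is conditional on its edges being present.

**Lemma 2 (Growth of one sample).** Let $Y$ be one draw from the model with Gaussian noise. Then
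$$\mathbb P_{\mathcal P}\big(|Y_j|\le e^{ct}|Y_i|\big)\le C\theta_i\,e^{-ct}.$$

**Lemma 3 (Reversals decay exponentially).** For $\tau\in\{V,U\}$,
$$\mathbb P_{\mathcal P}\big(\tau_j\le e^{ct}\tau_i\big)\le C\theta_i\Big(1+\lambda^2p\sum_{i<l\le j}\theta_l\Big)e^{-ct}.$$
With Gaussian noise, the same bound holds for scores computed from the empirical second-moment matrix of $n$ samples. This needs $n\ge1$ for $V$ and $n\ge d$ for $U$.

Both lemmas hold for every $d$, $p$ and $\lambda$. In particular, the graph need not be locally tree-like.

### 4.1 Setting I: Erdős–Rényi graphs

**Theorem 4 (Number of reversed edges).** In the ER model, let $\tau\in\{V,U\}$.

1. We have $\mathbb Ef_\tau\le Cd/\lambda^2$ and $\mathbb E[1-S_\tau]\le C/\kappa$. These bounds also hold for the empirical scores of Lemma 3.
2. If $\lambda=1$, $p\le\frac12$ and $d\ge C$, then $\mathbb Ef_\tau\ge cd$ and $\mathbb E[1-S_\tau]\ge c/\Delta$.
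3. If $\lambda=1$, each of the edge-wise, ancestor and path-length sortabilities is extreme if and only if $\Delta\to\infty$.

In the usual simulation, then, a bounded number of edges per node is reversed, at any density. With Gaussian noise, sorting the absolute values of a single observation attains the same order.

### 4.2 Setting II: Erdős–Rényi graphs with shrinking weights

We next ask how far the weights must be shrunk to prevent extreme sortability.

**Theorem 5 (Thresholds).** In the ER model, let $p$ and $\lambda$ depend arbitrarily on $d$.

1. **Unequal noise.** If $s$ is not constant, each of $S_V$ and $S_U$ is extreme if and only if $\kappa\to\infty$.
2. **Equal noise.** If $s$ is constant, $S_V$ is extreme if and only if $\Delta\to\infty$, and $S_U$ is extreme if and only if $\kappa\sqrt\Delta\to\infty$.

The limits inside the critical windows are explicit. Let $(x,y)$ be uniform on $\{0<x<y<1\}$, and let $s,s'$ be independent noise variances, independent of $(x,y)$. Let $\Phi$ be the standard normal distribution function.

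**Theorem 6 (Critical limits).** In the ER model, let $\Delta\to\infty$. The following limits hold in probability.

1. Suppose $\kappa\to\kappa_0\in(0,\infty)$. Put
$$v(x,s)=s+\bar s(e^{\kappa_0x}-1),\qquad r(x,s)=v(x,s)\big(1/s+h\kappa_0(1-x)\big).$$
Then $S_V\to\mathbb P\big(v(x,s)<v(y,s')\big)$ and $S_U\to\mathbb P\big(r(x,s)<r(y,s')\big)$.
2. Suppose $s$ is constant, $\kappa\sqrt\Delta\to\beta\in[0,\infty)$ and $p\to p_0$. With $g(x)=x-x^2/2$,
$$S_U\to\mathbb E\,\Phi\!\left(\frac{\beta\,(g(y)-g(x))}{\sqrt{2(\nu-p_0)}}\right).$$

The exponent $3/4$ in the abstract comes from a cancellation. Later nodes have more parents and fewer children, and under equal noise the two effects on R² cancel to first order. The remaining trend has size $\kappa^2$ and competes with fluctuations of size $\kappa/\sqrt\Delta$. Below the threshold we have $\beta=0$, so $S_U\to\frac12$.

### 4.3 Setting III: Scale-free graphs

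Fix $\gamma>2$. Let $(\theta_1,\dots,\theta_d)$ be any permutation of the numbers $(d/k)^{1/(\gamma-1)}$, $k=1,\dots,d$. The mean degree is then of order $\Delta$.

**Theorem 7 (Scale-free graphs).** For $\kappa\ge2$ and $\tau\in\{V,U\}$,
$$\mathbb E[1-S_\tau]\le C_\gamma\,\kappa^{-(\gamma-2)/\gamma}\log\kappa .$$

The constant does not depend on the permutation. The hubs may come first, last, or at independent random positions.

### 4.4 Setting IV: Internally standardized models

In the model of Ormaniec et al. (2025), $X_l=(\sum_{k<l}a_{kl}X_k+N_l)/\sqrt{v_l}$, where $v_l$ is the variance of the numerator. All variances equal one, so only R² can reveal the order.

**Theorem 8 (Internal standardization).** Consider this model on ER graphs with $\lambda=1$, $\Delta\to\infty$ and $\Delta=o(\log d)$. If $s$ is constant, then $S_U\to\frac12$ in probability. If instead $\mathbb P(s=1/h)=0$, then in probability
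$$S_U\to\mathbb P\big(x(1/s-h)<y(1/s'-h)\big).$$

For example, let $s=1$ with probability $1-\epsilon$ and $s=2$ otherwise. Then $h<1$, so the limit is at least $(1-\epsilon)^2$. Replacing $2$ by $\frac12$ makes the limit at most $2\epsilon$. An arbitrarily small fraction of atypical noise variances can thus make the model almost perfectly sortable, in either direction.

## 5 Limitations

We treat linear models with independent symmetric weights, and we do not optimize constants. The thresholds in $\lambda$ concern edge-wise sortability. For the two path-based variants, our characterization covers only a fixed weight law. On scale-free graphs we prove only sufficiency, for a model with independent edges, so preferential attachment is not covered. Our results describe simulations and make no claim about real data.

## 6 Conclusion

We determined when variance and R² sorting recover almost all edge directions of a linear model on an Erdős–Rényi graph. Under the usual recipe, a growing mean degree is necessary and sufficient, and no fixed weight law in our class prevents it. Rescaling and internal standardization can prevent it, but whether they do depends on the noise variances as well as the weights.

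## Appendix A. Standard results

**(A1) Esseen's inequality** (Esseen, 1966). There is an absolute constant $C$ such that, for every real random variable $Z$ and every $b>0$,
$$\mathbb P(|Z|\le1/b)\le \frac Cb\int_0^b\big|\mathbb Ee^{\mathrm iuZ}\big|\,du .$$

**(A2) Wishart marginals** (Muirhead, 1982, Section 3.2). Let $\hat\Sigma$ be the second-moment matrix of $n$ samples from $N(0,\Sigma)$. Then $n\hat\Sigma_{jj}/\Sigma_{jj}\sim\chi^2_n$. For $n\ge d$, also $n(\Sigma^{-1})_{jj}/(\hat\Sigma^{-1})_{jj}\sim\chi^2_{n-d+1}$. By the Markov and Chernoff bounds, $\mathbb P(\chi^2_m/m\notin[1/z,z])\le Cz^{-1/2}$ for all $m,z\ge1$.

**(A3) Number of edges.** In the ER model, Chernoff's bound gives $pd^2/8\le|E|\le pd^2$ except with probability $Ce^{-cd}$. The lower bound holds for general $\theta$ by monotonicity.

## Appendix B. Additional theoretical results

These lemmas concern the ER model. Write $Q_j=V_j-s_j$ and $H_j=\Theta_j-1/s_j$.

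**Lemma 9 (Moments for bounded $\kappa$).** Suppose $\kappa\le\kappa_1$, and let constants depend on $\kappa_1$. Then
$$\mathbb EQ_j=\bar s\big((1+q)^{j-1}-1\big),\qquad \mathbb EH_j=hq(d-j),\qquad \operatorname{Var}Q_j+\operatorname{Var}H_j\le C\kappa^2/\Delta .$$
If $s\equiv1$, then also $\operatorname{Var}\big(Q_j-\sum_{k<j}a_{kj}^2\big)\le C\kappa^3/\Delta$.

**Lemma 10 (Averaging over edges).** Suppose that the following two conditions hold.

- After a common increasing affine transformation, the scores equal $\zeta_j+o(1)$ in $L^1$, uniformly in $j$.
- For two independent uniform pairs $i<j$ and $i'<j'$, conditioned to be edges, $(\zeta_i,\zeta_j)$ and $(\zeta_{i'},\zeta_{j'})$ converge jointly in law to independent copies of $(\zeta,\zeta')$.

Then $\mathbb P(\zeta<\zeta')-o_P(1)\le S\le\mathbb P(\zeta\le\zeta')+o_P(1)$.

The second condition is automatic when $\zeta_j=F(j/d,s_j)$ for a fixed continuous $F$. In that case $(\zeta,\zeta')=(F(x,s),F(y,s'))$.

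**Lemma 11 (Bounded degree).** If $\Delta\le\Delta_1$ and $d$ is large, then $\mathbb Ef_\tau\ge c(\Delta_1)\,d$ for both scores and all $\lambda$. None of the three variants of sortability is then extreme.

## Appendix C. Proofs

### Proof of Lemma 2

All probabilities are under $\mathbb P_{\mathcal P}$. Put $\omega(z)=\min(1,z^2)$, $\eta=\lambda^2p$ and $\pi_k=\min(1,p\theta_k)$. Then
$$p\le\pi_k\le p_{kl}\le\theta_l\pi_k .$$
Let $\mathcal F_l=\sigma(Y_1,\dots,Y_l)$, and define
$$\psi_l(u)=u^2+\sum_{k\le l}\pi_k\,\omega(\lambda uY_k),\qquad u\ge0 .$$
This function increases continuously from $0$ to $\infty$ in $u$, and it is nondecreasing in $l$. It satisfies $\psi_l(\epsilon u)\ge\epsilon^2\psi_l(u)$ for $\epsilon\le1$.

**Step 1: $\psi$ controls the next coordinate.** Let $\phi$ be the characteristic function of $w$. Then $1-|\phi(z)|\ge c\,\omega(z)$. Near zero this follows from $0<\mu<\infty$. Away from zero it follows from the existence of a density and the Riemann–Lebesgue lemma.

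Given $\mathcal F_{l-1}$, the terms $a_{kl}Y_k$ and $N_l$ are independent and symmetric. The characteristic function of the $k$th term has modulus at most $1-\pi_k(1-|\phi(\lambda uY_k)|)$. This also holds when the edge is forced by $\mathcal P$. The characteristic function of $N_l$ is at most $e^{-s_-u^2/2}$. Hence, for some $c_0\in(0,2]$,
$$\big|\mathbb E[e^{\mathrm iuY_l}\mid\mathcal F_{l-1}]\big|\le e^{-c_0\psi_{l-1}(u)}.\tag{1}$$
Since $1-\cos z\le2\omega(z)$, setting $c_1=(1-e^{-c_0})/2$ gives
$$\mathbb E[\omega(uY_l)\mid\mathcal F_{l-1}]\ge c_1\min\big(1,\psi_{l-1}(u)\big).\tag{2}$$

For independent symmetric $Z_k$, truncation at $1$ and Chebyshev's inequality give $\mathbb P(|\sum Z_k|>1)\le\sum\mathbb E\,\omega(Z_k)$. Also $\mathbb E\,\omega(wz)\le\max(1,\mu)\,\omega(z)$. No edge into $i$ is forced, so
$$\mathbb P(|uY_i|>1\mid\mathcal F_{i-1})\le C\theta_i\,\psi_{i-1}(u).\tag{3}$$

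**Step 2: $\psi$ grows at rate $\eta$.** Fix an $\mathcal F_{i-1}$-measurable $u>0$ and an index $l\ge i$. Write
$$\psi=\psi_{l-1}(u),\qquad \psi'=\min(1,\psi),\qquad \delta=\psi_l(u)-\psi\ \ge\ p\,\omega(\lambda uY_l).$$
We claim that
$$\mathbb E\big[\min(1,\delta/\psi')\mid\mathcal F_{l-1}\big]\ge c_1\eta.\tag{4}$$

Suppose first that $\psi\ge\eta$. We have $\delta\ge\eta\,\omega(uY_l)$ and $\eta/\psi'\le1$. Thus $\min(1,\delta/\psi')\ge(\eta/\psi')\,\omega(uY_l)$, and (2) gives (4).

Suppose next that $\psi<\eta$, and put $u'=u\sqrt{\eta/\psi}$. Each term of $\psi$ is at most $\psi$, and $\psi<p\le\pi_k$. Therefore $(\lambda uY_k)^2\le\psi/p$ and $(\lambda u'Y_k)^2\le\eta/p\le1$ for all $k<l$. No term is truncated at either $u$ or $u'$, so $\psi_{l-1}(u')=\eta$. Moreover,
$$\delta/\psi\ \ge\ \min\big(p/\psi,\,(u'Y_l)^2\big)\ \ge\ \omega(u'Y_l).$$
Applying (2) at $u'$ gives (4).

**Step 3: a supermartingale.** Let $M_l=e^{-\psi_l(u)}/\psi_l(u)$. Then
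$$\frac{M_l}{M_{l-1}}=\frac{e^{-\delta}}{1+\delta/\psi}\le\frac1{1+\delta/\psi'}\le1-\tfrac12\min(1,\delta/\psi').$$
Apply (4) for $l=i,\dots,j-1$, and use $e^{-2z}\le e^{-z}/z$. We obtain
$$\mathbb E\big[e^{-2\psi_{j-1}(u)}\mid\mathcal F_{i-1}\big]\le\frac{e^{-c_1t/2}}{\psi_{i-1}(u)}.\tag{5}$$

**Step 4: comparison.** Let $\epsilon=e^{-c_1t/20}$, and define $u_0$ by $\psi_{i-1}(u_0)=\epsilon$. By (3), $|Y_i|\le1/u_0$ except with probability $C\theta_i\epsilon$.

Take $u=\epsilon^2u_0$, so that $\psi_{i-1}(u)\ge\epsilon^5$. The right side of (5) is then at most $\epsilon^5$. By Jensen's inequality, $\mathbb Ee^{-c_0\psi_{j-1}(u)}\le\epsilon^{5c_0/2}$.

Now apply (A1) to $Y_j$ given $\mathcal F_{j-1}$, with $b=\epsilon u_0$. Split the integral at $u$, and use (1) and the monotonicity of $\psi_{j-1}$. This gives
$$\mathbb P\Big(|Y_j|\le\frac1{\epsilon u_0}\Big)\le C\big(\epsilon+\epsilon^{5c_0/2}\big).$$
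Outside the two exceptional events, $|Y_j|>|Y_i|/\epsilon$. ∎

### Proof of Lemma 3

The population scores depend on the noise only through its variances, so we may take it Gaussian. Each $Y_l^2/V_l$ then has law $\chi_1^2$. By (A2), the ratios $V_j/V_i$ and $Y_j^2/Y_i^2$ differ by a factor of at most $z^2$, except with probability $Cz^{-1/2}$. Take $z=e^{ct/2}$, with $c$ from Lemma 2. After decreasing $c$, this proves the claim for $V$.

For $U$, let $O_k=\sum_{l>k}a_{kl}^2$, so that $(1+O_k)/s_+\le\Theta_k\le(1+O_k)/s_-$. The variables $O_i$ and $O_j$ are independent.

Put $b=\lambda^2\sum_{l>j}p_{jl}$. Then $\mathbb EO_j=\mu b$ and $\operatorname{Var}O_j\le Cb$. Chebyshev's inequality gives $\mathbb E(1+O_j)^{-1}\le C/(1+b)$.

At most one edge out of $i$ is forced, and $p_{il}\le\theta_ip_{jl}$ for $l>j$. Hence
$$\mathbb E_{\mathcal P}O_i\le\mu\Big(1+\theta_i\lambda^2p\sum_{i<l\le j}\theta_l+\theta_ib\Big),\qquad\text{so}\qquad \mathbb E_{\mathcal P}\frac{\Theta_i}{\Theta_j}\le C\theta_i\Big(1+\lambda^2p\sum_{i<l\le j}\theta_l\Big).$$
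Apply Markov's inequality at level $e^{ct/2}$, with $c$ from the bound for $V$. Combining the two bounds proves the claim for $U$.

By (A2), each empirical ratio of scores equals the population ratio times at most four factors of the form $(\chi^2_m/m)^{\pm1}$. A union bound absorbs these factors as in the first paragraph. ∎

### Proof of Lemma 9

Let $a=(a_{kj})_{k<j}$. Its entries are independent and centered, with second moment $q$ and fourth moment $\nu q^2/p$. For a fixed symmetric matrix $A$, we have $\mathbb E\,a^\top Aa=q\operatorname{tr}A$ and
$$\operatorname{Var}(a^\top Aa)=q^2\Big(\frac\nu p-1\Big)\sum_kA_{kk}^2+2q^2\sum_{k\ne l}A_{kl}^2\ \le\ \frac{2\nu q^2}{p}\|A\|_F^2.\tag{6}$$

Let $\Sigma_{[j]}$ be the leading $j\times j$ block of $\Sigma$. Put $T_j=\operatorname{tr}\Sigma_{[j]}$ and $F_j=\|\Sigma_{[j]}\|_F^2$. Then
$$Q_j=a^\top\Sigma_{[j-1]}a,\qquad F_j=F_{j-1}+2\|\Sigma_{[j-1]}a\|^2+(s_j+Q_j)^2 .$$
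We have $\mathbb E\|\Sigma_{[j-1]}a\|^2=q\,\mathbb EF_{j-1}$. Since $T_{j-1}^2\le dF_{j-1}$ and $q/p\le\kappa$, (6) gives $\mathbb EQ_j^2\le C\kappa q\,\mathbb EF_{j-1}$. Thus $\mathbb EF_j\le(1+Cq)\mathbb EF_{j-1}+C$, and so $\mathbb EF_j\le Cd$.

Put $\xi_j=Q_j-qT_{j-1}$. By (6), $\mathbb E\xi_j^2\le Cq^2d/p=C\kappa^2/\Delta$. In the recursion
$$T_j=(1+q)T_{j-1}+s_j+\xi_j,$$
the terms $s_j-\bar s+\xi_j$ are martingale differences. This yields the formula for $\mathbb EQ_j$, and also
$$\operatorname{Var}T_j\le Cd\,(\operatorname{Var}s+\kappa^2/\Delta).$$
Hence $\operatorname{Var}Q_j=q^2\operatorname{Var}T_{j-1}+\mathbb E\xi_j^2\le C\kappa^2/\Delta$. The claims for $H_j$ are immediate, since its terms are independent.

If $s\equiv1$, take $A=\Sigma_{[j-1]}-I$, so that $a^\top Aa=Q_j-\sum_ka_{kj}^2$. Then
$$\mathbb E\|A\|_F^2=\sum_{l<j}\big(\mathbb EQ_l^2+2q\,\mathbb EF_{l-1}\big)\le C\kappa d .$$
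By (6) and the law of total variance, $\operatorname{Var}(a^\top Aa)\le C\kappa^3/\Delta+q^2\operatorname{Var}T_{j-1}\le C\kappa^3/\Delta$. ∎

### Proof of Lemma 10

For bounded continuous $G$, consider $\sum_{(i,j)\in E}G(\zeta_i,\zeta_j)/(p\binom d2)$. Its mean tends to $\mathbb EG(\zeta,\zeta')$ and its second moment tends to the square of this value. Hence the empirical law of $(\zeta_i,\zeta_j)$ over the edges converges weakly, in probability, to the law of $(\zeta,\zeta')$.

Fix $\epsilon>0$, and let $\mathcal B$ be the set of nodes whose approximation error exceeds $\epsilon$. By Cauchy–Schwarz, the expected number of edges meeting $\mathcal B$ is at most
$$\sum_j\sqrt{\mathbb E[\deg(j)^2]\;\mathbb P(j\in\mathcal B)}=o(d\Delta).$$
The empirical law of the transformed scores therefore has the same limit. The portmanteau theorem finishes the proof. ∎

### Proof of Lemma 11

Choose $\alpha,\delta>0$ with $\mathbb P(|w|\ge\alpha)>0$ and $\mathbb P(w^2\le1-\delta)>0$. Choose an integer $K$ with
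$$K\alpha^2\ge\frac{2s_+}{\delta s_-}.\tag{7}$$
For $1\le\Delta\le\Delta_1$, every fixed oriented tree occurs as a connected component $\Theta(d)$ times in expectation.

The endpoints of an isolated edge have equal R². This gives the bound for $U$.

For $V$, take the tree in which $K$ sources point to $i$, and $i$ points to $j$. With probability at least $c$, we have $s_j\le s_i$, $w_{ij}^2\le1-\delta$, and $|w_{li}|\ge\alpha$ for every source $l$. Put $Z=\sum_lw_{li}^2s_l\ge K\alpha^2s_-$. Then $V_i=s_i+\lambda^2Z$, and
$$V_i-V_j\ge\lambda^2Z-\lambda^2(1-\delta)(s_++Z)\ge\lambda^2(\delta Z-s_+)>0 .$$

So $\mathbb Ef_\tau\ge cd$ for both scores. Since $f_\tau\le|E|$, (A3) shows that $f_\tau\ge cd/2$ with probability bounded away from zero.

In every variant, the number of reversed items is at least $f_\tau$. The total number of items is at most the number of directed paths, whose mean is at most $\sum_{i<j}pe^{p(j-i)}=O(d)$. By Markov's inequality, no variant is extreme. ∎

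### Proof of Theorem 4

**Part 1.** For $\theta\equiv1$, the bound in Lemma 3 is $C(1+t)e^{-ct}\le Ce^{-c't}$. Taking $\mathcal P$ to be a single edge gives
$$\mathbb Ef_\tau\le\sum_{i<j}p\,Ce^{-c'\lambda^2p(j-i)}\le Cd/\lambda^2 .$$
The bound on $S_\tau$ follows from (A3).

**Part 2.** Take $\alpha,\delta,K$ as in (7), and let $m=\max(K,\lceil1/(8p)\rceil)$. Then $1/8\le pm\le K$, and $m\le d/4$ for large $d$. Fix $m<i\le d-2m$ and $i<j\le i+m$. Put $b=i-m-1$ and $I=\{b+1,\dots,i-1\}$.

Let $\mathcal A$ be the event that:

- $i$ has exactly $K$ parents in $I$;
- none of these has a parent in $I$;
- $i$ is the only parent of $j$ that exceeds $b$.

We have $\binom mKp^K\ge(pm/K)^K$ and $(1-p)^m\ge4^{-pm}$. Hence $\mathbb P(\mathcal A)\ge cp$.

For $l>b$, let $X'_l=\sum_{k\le b}a_{kl}X_k+N_l$, with variance $V'_l$. Condition on the model on the first $b$ nodes. The $V'_l$ are then i.i.d., and independent of all edges and weights between later nodes. Let $v_0$ be a median of their law. On $\mathcal A$,
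$$X_i=X_i'+\sum_lw_{li}X'_l,\qquad X_j=X'_j+w_{ij}X_i,$$
where $l$ ranges over the $K$ parents in $I$. With conditional probability at least $c$, all these parents satisfy $V'_l\ge v_0$ and $|w_{li}|\ge\alpha$, while $V'_j\le v_0$ and $w_{ij}^2\le1-\delta$.

Reveal the signs of these $K+1$ weights one at a time, with $w_{ij}$ last. With probability at least $2^{-K-1}$, each term added to $X'_i$ has nonnegative covariance with the preceding partial sum, and $w_{ij}X_i$ has nonpositive covariance with $X'_j$. In that case
$$V_i\ge K\alpha^2v_0\ge2v_0/\delta,\qquad V_j\le v_0+(1-\delta)V_i<V_i .$$

Independently of all this, the following hold together with probability at least $c$:

- in $(j,j+m]$, node $i$ has $K$ children with $|w|\ge\alpha$, and $j$ has no children;
- $\sum_{l>j+m}a_{il}^2/s_l\ge\sum_{l>j+m}a_{jl}^2/s_l$, which has probability at least $\frac12$ by symmetry.

Then $\Theta_i-\Theta_j\ge K\alpha^2/s_+-1/s_-\ge0$, so $U_j<U_i$ as well.

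Summing over at least $md/4$ pairs gives $\mathbb Ef_\tau\ge c\,pmd\ge cd$. The bound on $S_\tau$ follows from (A3).

**Part 3.** Necessity is Lemma 11, and sufficiency for the edge-wise variant is Part 1. For the other two variants, let $\Delta\to\infty$ and put $L=\min(\Delta,\log(1/p))$.

With $t=p(j-i)$, the expected number of paths of length $\ell$ from $i$ to $j$ is $n_\ell\le p\,t^{\ell-1}/(\ell-1)!$. Apply Lemma 3 once with empty $\mathcal P$, and once with a union bound over these paths. The triple $(i,j,\ell)$ is then present and reversed or tied with probability at most $C\min(1,n_\ell)e^{-ct}$. We now fix this $c$, taking $c<\frac12$. Also,
$$\sum_\ell\min(1,n_\ell)\le\min\big(pe^t,\,C(1+t)\big).$$
Use the first bound for $t\le L$. Use the second for $t>L$, which can occur only when $1/p=e^L$. In either variant, the expected number of reversed items is at most $Cd\,e^{(1-c/2)L}$.

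By passing to subsequences, we may assume that $L$ is bounded or tends to infinity. If $L$ is bounded, we are done: by (A3), the total number of items is at least $d\Delta/8$ with high probability.

If $L\to\infty$, put $\epsilon=c/8$ and $D=\lceil e^{(1-2\epsilon)L}\rceil$. Then $pD\to0$. Reveal the descendants of $i$ in order, counting $i$ itself. When there are $z$ of them, the wait for the next one is geometric with mean
$$\frac1{1-(1-p)^z}\le1+\frac1{pz}.$$
The time needed to reach $D$ therefore has mean at most $((1-2\epsilon)L+O(1))/p$ and variance $O(p^{-2})$. With high probability it is at most $(1-\epsilon)L/p\le(1-\epsilon)d$.

By Markov's inequality, with high probability at least half of the nodes $i\le\epsilon d$ reach $D$. There are then $\Omega(d\,e^{(1-c/4)L})$ ancestor–descendant pairs, and at least as many triples. The reversed fraction is $O_P(e^{-cL/4})$, which tends to zero. ∎

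### Proof of Theorem 6

**Part 1.** By Lemma 9, $V_j=v(j/d,s_j)+o(1)$ and $U_j=r(j/d,s_j)+o(1)$ in $L^1$, uniformly in $j$. For each $s'$, both $v(\cdot,s')$ and $r(\cdot,s')$ are nonconstant analytic functions. Ties in the limit thus have probability zero, and Lemma 10 applies.

**Part 2.** Rescale so that $s\equiv1$. Put
$$\bar U_j=(1+\mathbb EQ_j)(1+\mathbb EH_j)=(1+q)^{j-1}\big(1+q(d-j)\big).$$
A direct computation gives
$$\bar U_{j+1}-\bar U_j=q^2(1+q)^{j-1}(d-j-1).\tag{8}$$
For bounded $\kappa$, Lemma 9 and Cauchy–Schwarz give
$$U_j-\bar U_j=(Q_j-\mathbb EQ_j)+(H_j-\mathbb EH_j)+O_{L^1}\big(\kappa^2/\sqrt\Delta\big).\tag{9}$$

Index $B$ and $w$ by unordered pairs, and define
$$Z_j=\Delta^{-1/2}\sum_{l\ne j}\big(B_{jl}w_{jl}^2/\mu-p\big).$$
In the present regime $\kappa\to0$. By (8), (9) and the last claim of Lemma 9,
$$\frac{\sqrt\Delta}{\kappa}\,(U_j-\bar U_1)=Z_j+\beta g(j/d)+o_{L^1}(1).$$

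Since $\mathbb Ew^4<\infty$ and $\Delta\to\infty$, Lindeberg's theorem gives $Z_j\Rightarrow N(0,\nu-p_0)$. For four distinct nodes, the corresponding sums share only the six terms indexed by pairs of these nodes. Each such term is $o_P(1)$, even if its edge is forced. The four sums are therefore asymptotically independent, and Lemma 10 gives the formula. ∎

### Proof of Theorem 5

By passing to subsequences, we may assume that $p$, $\Delta$, $\kappa$ and $\kappa\sqrt\Delta$ all converge in $[0,\infty]$. Recall that $\kappa\le\mu\Delta$ and $\Delta\ge1$.

If $\kappa\to\infty$, all the stated conditions hold, and both sortabilities are extreme by Theorem 4. If $\Delta$ is bounded, none of the conditions holds, and neither sortability is extreme by Lemma 11.

It remains to treat $\Delta\to\infty$ with $\kappa\to\kappa_0\in[0,\infty)$. Put $J(x)=\int_0^xe^{\kappa_0z}dz$. Lemma 9 gives, in $L^2$ and uniformly in $j$,
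$$Q_j/\kappa=\bar sJ(j/d)+o(1),\qquad H_j/\kappa=h(1-j/d)+o(1).$$

*Unequal noise.* The scores $V_j$ and $(U_j-1)/\kappa$ are approximated by the following functions of $(x,s)=(j/d,s_j)$:
$$s+\kappa_0\bar sJ(x)\qquad\text{and}\qquad \frac{\bar sJ(x)}s+hs(1-x)+\kappa_0\bar sh\,J(x)(1-x).$$
Both are continuous, and both are strictly increasing in $s$ at $x=0$. Since $s$ is not constant, $\mathbb P(s>s'+\epsilon)>0$ for some $\epsilon>0$. On this event, $\zeta>\zeta'$ whenever $x$ and $y$ are small enough. By Lemma 10, neither sortability is extreme.

*Equal noise.* Take $s\equiv1$. The function $J$ is strictly increasing, so $S_V$ is extreme by Lemma 10.

If $\kappa\sqrt\Delta\to\infty$, then (8), (9) and Lemma 9 give
$$\frac{U_j-\bar U_1}{\kappa^2}=\int_0^{j/d}e^{\kappa_0z}(1-z)\,dz+o_{L^1}(1).$$
The integral is strictly increasing in $j/d$, so $S_U$ is extreme. If instead $\kappa\sqrt\Delta\to\beta<\infty$, Theorem 6 gives a limit below one. ∎

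### Proof of Theorem 7

Constants may depend on $\gamma$. Comparison with an integral gives, for $L\ge1$,
$$\sum_l\theta_l\le Cd,\qquad\sum_l\theta_l\mathbf 1\{\theta_l>L\}\le CdL^{2-\gamma}.$$
So the expected number of edges with an endpoint satisfying $\theta>L$ is at most $Cpd^2L^{2-\gamma}$. By Lemma 3, the other edges contribute to $\mathbb Ef_\tau$ at most
$$\sum_{i<j}pL^2\min\big(1,\,CL\kappa\,e^{-c\lambda^2p(j-i)}\big)\le Cpd^2\,\frac{L^2\log(L\kappa)}\kappa .$$
Take $L=\kappa^{1/\gamma}$ and apply (A3). ∎

### Proof of Theorem 8

Here $\Sigma$ is a correlation matrix. Use the notation of the proof of Lemma 9, and put $Q_j=a^\top\Sigma_{[j-1]}a$. Then $v_j=s_j+Q_j\ge s_-$. Since $N_l=\sqrt{v_l}X_l-\sum_ka_{kl}X_k$, we have
$$U_j=(\Sigma^{-1})_{jj}=1+Q_j/s_j+H_j,\qquad H_j=\sum_{l>j}a_{jl}^2/s_l .$$

The new off-diagonal column of $\Sigma_{[j]}$ is $\Sigma_{[j-1]}a/\sqrt{v_j}$. Hence $\mathbb EF_j\le(1+2q/s_-)\,\mathbb EF_{j-1}+1$, and so
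$$\mathbb EF_j\le d\,e^{2\kappa/s_-}=d^{1+o(1)}.$$
The matrix $\Sigma_{[j-1]}-I$ has zero diagonal. The equality in (6) therefore gives
$$\mathbb E\Big(Q_j-\sum_ka_{kj}^2\Big)^2\le2q^2d^{1+o(1)}=o(\kappa^2/\Delta).$$

If $s$ is constant, an increasing affine transformation of $U_j$ thus equals $Z_j+o_{L^1}(1)$, with $Z_j$ as in the proof of Theorem 6. The same argument with $\beta=0$ gives $S_U\to\frac12$.

In general,
$$(U_j-1)/\kappa=h+(j/d)(1/s_j-h)+o_{L^1}(1).$$
When $\mathbb P(s=1/h)=0$, ties in the limit have probability zero. Lemma 10 gives the stated formula. ∎
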